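# Yaw Alignment and the Stability of Short-Step Discrete Invariant Gaits of 3D Bipedal Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete invariant gait prescribes how a biped meets the ground and leaves the rest of the step free. Razavi, Bloch, Chevallereau and Grizzle proved that such a gait can self-synchronize the linear inverted pendulum, and observed stable walking in simulations of a 9-DOF biped. This paper analyzes the 9-DOF biped itself, with massive legs, rigid impacts and unactuated yaw, for steps of small size $\epsilon$ and speeds of order $\sqrt\epsilon$. Under explicit regularity assumptions, and for smooth controllers that have no memory of earlier steps and ignore the yaw rate to leading order, the leading terms of all four multipliers of the restricted Poincaré map are found in closed form. Besides speed damping and self-synchronization, stability involves an *alignment coefficient*, which vanishes for the pendulum and depends only on the robot and its touchdown conditions. If it is negative, none of these controllers gives a stable gait. If it is positive and the robot is nondegenerate, one of them does. Both signs occur for the original gait. For nondegenerate robots and suitable foot placements, changing the touchdown velocities gives stable slow walking that also respects friction and ground clearance.

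## I. Introduction

For planar bipeds with one degree of underactuation, the stability of a gait can be read from a formula [2]. In three dimensions it is usually established by computing a Poincaré map numerically, whether yaw is locked [3] or free [4], and stabilizing constraints are found by optimization [5]. Grizzle and Chevallereau [6] point out that the closed form is lost once there are two degrees of underactuation. Explicit stepping laws are available for pendulum approximations [7], [8].

Razavi, Bloch, Chevallereau and Grizzle [1] proposed to seek the source of stability in a submanifold of the switching surface. In their gait the swing foot always lands a distance $x_0$ ahead of the hip and $y_0$ to its side. They proved that the 3D Linear Inverted Pendulum (LIP) then self-synchronizes if $y_0>x_0$. For a 9-DOF biped they reduced stability to a four-dimensional map, which they studied by simulation. The idea was later extended to symmetric hybrid systems [9] and to other switching rules for the LIP [10]. The closest work is [11], which asks for a 3D counterpart of the planar stability theorem. It shows numerically, with yaw locked, that self-synchronization and a downward velocity of the center of mass at touchdown together produce stable walking.

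This paper gives such a theorem for the 9-DOF biped with short steps. The legs need not be light. Under the regularity assumptions A1 and A2 below, and for the regular, yaw-blind controllers of Definition 4, we prove the following.

- A gait is stable if three explicit numbers are positive, and unstable if one of them is negative (Theorem 8). Two of the numbers express the mechanisms of [11]. The third, $N$, measures whether the robot turns toward the direction in which it is moving.
- The controller has no influence on $N$. For a nondegenerate robot with $N\ne0$, its sign decides whether a touchdown submanifold supports a stable gait (Theorem 11).
- For a nondegenerate robot whose step time is sensitive to sideslip, the touchdown velocities can be chosen to give slow stable walking that satisfies the contact conditions (Theorem 14).
- For a class of robots with planar, forward-bent legs and $y_0>x_0$, the gait of [1] can be stable at low speed when the hips are wide enough. It is unstable when the hip width is zero (Corollary 15).

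Friction and ground clearance are imposed only where stated. We know of no earlier closed-form stability test for a full-order biped with three degrees of underactuation.

Several ingredients have precedents. Angular momentum about the contact point is the standard variable of [2], [8]. Expansion in a small step angle was used for the 3D rimless wheel [12], and Ruina [13] related frequent changes of contact to nonholonomic stability. Passive yaw stability under body-fixed leg placement is known for horizontal-plane running models [14]. Replanning after each impact to obtain invariance follows [3], [15].

Section II describes the model, the touchdown manifolds and the controllers. Section III computes the multipliers. Section IV constructs stable gaits and treats the gait of [1], and Section V concludes.

## II. The 9-DOF 3D Biped with Short Steps

### A. Configuration

The robot of [1] has a rigid torso and two legs with point feet. Each leg has an actuated knee and two actuated hip joints whose axes pass through the hip point $H$. The stance foot is a passive ball joint. The robot is left-right symmetric, has total mass $m$, and has positive definite kinetic energy.

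We use the frame centered at the stance foot, with $z$ vertical and $x$ along the heading $\theta_y$ of the torso. After each impact we reflect the robot, so that the right leg is always in stance and $y$ points to the swing side. Write
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad u\wedge u'=u_1u_2'-u_2u_1'.$$

Let $h\in\mathbb R^2$ be the horizontal position of $H$, and $f\in\mathbb R^2$ the horizontal position of the swing foot relative to $H$. Let $\theta_r,\theta_p$ be the torso roll and pitch, and $\ell_S,\ell_F$ the distances from $H$ to the stance and swing feet. For constants $\theta_0,\ell$, put
$$\chi=(\theta_r,\ \theta_p-\theta_0,\ \ell_S-\ell,\ \ell_F-\ell),\qquad w=(f,\chi)\in\mathbb R^6,\qquad s=(h,w).$$
In the *standing posture* $s=0$, both feet are directly below $H$. Let $X\in\mathbb R^2$ be the horizontal position of the center of mass, and $v_c\in\mathbb R^3$ its velocity.

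**Assumption A1.** Near the standing posture, $(\theta_y,s)$ are coordinates. At $s=0$ the center of mass is above the feet, at height $z_c>0$, and $c_p:=\partial X_1/\partial\theta_p\neq0$.

### B. Equations of Motion

Let $\sigma$ be the angular momentum about the stance foot and $\omega$ the yaw rate. The three unactuated equations of motion are
$$\dot\sigma=-\omega\,e_3\times\sigma+mg\,e_3\times X. \tag{1}$$
Any smooth motion satisfying (1) is produced by the torques read off from the other six equations.

Impacts are rigid and plastic, as in [1]. The new velocity is linear in the old one and smooth in $s$, and angular momentum about the landing foot is conserved. Before the reflection, this gives
$$\sigma^+=\sigma-m\,(h+f)\times v_c. \tag{2}$$

Let $I_z=\int(x^2+y^2)\,dm$ and $\iota=\int xz\,dm/(mz_c)$, both evaluated at $s=0$. We replace $\sigma$ by $\pi=(U,\Omega)\in\mathbb R^2\times\mathbb R$, where
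$$\sigma=mz_c\,e_3\times\Pi+I_z\Omega\,e_3,\qquad \Pi=U+\iota\Omega\,e_2 .$$
Thus $\sigma$ is the angular momentum that the standing robot would have if it translated rigidly with velocity $U$ and spun about the vertical at rate $\Omega$. The reflection acts on $\pi$ by $\Sigma=\operatorname{diag}(1,-1,-1)$.

At $s=0$, hold the torso and knees fixed and move the right foot with horizontal velocity $u$. The resulting $U$, $\Omega$ and horizontal part of $v_c$ are linear in $u$. Denote them by $Au$, $-j\cdot u$ and $Cu$, with $A=(a_{ik})$ and $C=(c_{ik})$.

A hip velocity $\dot h$ is the sum of a rigid translation and this motion with $u=-\dot h$. The left leg is the mirror image of the right. Hence, with constant $A_\chi,j_\chi,C_\chi$, and with the first two identities holding at $s=0$,
$$\begin{aligned}
U&=(I-A)\dot h+SAS\dot f+A_\chi\dot\chi,\\
\Omega&=\omega+j\cdot(\dot h+S\dot f)+j_\chi\cdot\dot\chi,\\
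X&=(I-C)h+SCSf+C_\chi\chi+O(|s|^2).
\end{aligned}\tag{3}$$

Fix a foot placement $p=(x_0,y_0)$ with $x_0,y_0>0$.

**Assumption A2.** We have $\det(I-A)\ne0$, $a_{22}<\tfrac12$, and $(1-\tau^2)x_0>2\tau y_0$, where $\tau=2a_{21}/(1-2a_{22})$.

This holds when $A$ is small. Section IV-C verifies it for a class of legs with no smallness condition on their mass.

By A2, near $s=0$ the rates $(\dot h,\omega)$ are linear in $(\pi,\dot w)$, with smooth coefficients. At $s=0$ we obtain
$$\dot X=(I-C)(I-A)^{-1}U+E\dot w, \tag{4}$$
which defines a $2\times6$ matrix $E$.

We now introduce the step size $\epsilon$. **From here on, $s$ and $X$ are measured in units of $\epsilon$. Time, velocities and momenta, including $\omega$ and $\Omega$, are measured in units of $\sqrt\epsilon$.** Accelerations and forces remain of order one. Equation (1) becomes
$$\dot\Pi=\epsilon\,\big(gX/z_c-\omega J\Pi\big),\qquad\dot\Omega=0, \tag{5}$$
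and the linear relations (3) and (4) hold up to $O(\epsilon)$. In the scaled equations, $O(\epsilon^k)$ means $\epsilon^k$ times a function that is smooth up to $\epsilon=0$.

### C. Touchdown Manifolds

**Definition 1.** Let $\vartheta\in\mathbb R$, called the *lean*, and put $w^d=(p,0,\vartheta,0,0)$. Let $K$ be a smooth $6\times3$ matrix function whose last column vanishes at $0$. The associated *touchdown manifold* is
$$\mathcal M_\epsilon=\{\,w=w^d,\quad |h|=|p|,\quad \dot w=K(\epsilon s)\,\pi\,\}.$$

Since $\ell_S=\ell_F$ here, the condition $|h|=|p|$ says exactly that the swing foot is on the ground. Modulo heading, $\mathcal M_\epsilon$ is four-dimensional, with points $\xi=(h,U,\Omega)$. We write $\alpha$ for an angle on the circle $|h|=|p|$. Two examples will be used.

- The manifold $\mathcal M^{\mathcal P}$ of [1] is the case $K=0$.
- On $\mathcal M^{\rm soft}$ the swing foot lands at rest and $\dot\theta_r=\dot\theta_p=\dot\ell_S=0$. At $\epsilon=0$ this means $\dot f=-\dot h$ and $\dot\chi=0$, so $U=\operatorname{diag}(1-2a_{11},1-2a_{22})\dot h$. It is therefore a touchdown manifold if $a_{11}\neq\frac12$.

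On $\mathcal M_0$, changing $\Omega$ only adds a rigid spin about the vertical through the center of mass. The velocity of the center of mass at touchdown thus has the form
$$v_c=(\Gamma U,\ -\zeta\cdot U)+O(\epsilon), \tag{6}$$
with a constant $2\times2$ matrix $\Gamma$ and a constant $\zeta\in\mathbb R^2$. In the two examples,
$$\Gamma^{\mathcal P}=(I-C)(I-A)^{-1},\qquad \Gamma^{\rm soft}=\operatorname{diag}\Big(\frac{1-2c_{11}}{1-2a_{11}},\frac{1-2c_{22}}{1-2a_{22}}\Big). \tag{7}$$

Consider a step at $\epsilon=0$ that follows the touchdown $\xi=(h,U,\Omega)$ and reaches $\mathcal M_0$ after time $T$, with the hip at $h'$. The hip moves from $-Sp$ to $h'$, the swing foot moves from $-Sh$ to $p$, and $\chi$ returns to its initial value. By (2) and (5), the momentum equals $\Sigma\pi$ throughout. Integrating the first line of (3) gives
$$T\,SU=(I-A)(h'+Sp)+SA(h+Sp),\qquad |h'|=|p|. \tag{8}$$
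This equation does not involve the path taken within the step. Define
$$d_1=\frac{2(x_0-\tau y_0)}{1+\tau^2},\qquad h^*=(d_1-x_0,\ y_0+\tau d_1),\qquad d=(d_1,d_2)=h^*+p.$$
By A2 we have $h_1^*>0$, and hence $d_1>0$. Put
$$\rho=\frac{h_2^*}{h_1^*},\qquad \eta=d_1(-\rho,1),\qquad a=a_{22}-\rho a_{21},\qquad \gamma=(1-2a_{11})\rho+2a_{12}.$$
The vector $\eta$ is tangent to the circle at $h^*$. For $v>0$, let $\xi_v=(h^*,ve_1,0)$.

**Lemma 2.** *For $U=ve_1$, the only solution of (8) with $h'=h$ and $T>0$ is $h=h^*$, $T=d_1/v$. Near this solution, (8) determines $(h',T)$ smoothly from $(h,U)$, and:*

*(i) the variation $(\delta h,\delta U)=(\eta,0)$ gives $\delta h'=\mu\eta$, where $\mu=a/(1-a)$ and $|\mu|<1$;*

*(ii) the variation $(\delta h,\delta U)=(\eta,ve_2)$ gives $\delta h'=-\eta$ and $\delta T=\gamma T$.*

*Proof.* With $h'=h$ and $\Delta=h+Sp$, equation (8) reads $Tve_1=\Delta-2(A\Delta)_2e_2$. Hence $\Delta=Tv(1,\tau)$. The condition $|h|=|p|$ is $|\Delta|^2=2\Delta\cdot Sp$, which gives $Tv=d_1$ and $h=h^*$.

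The same condition gives $2h^*\cdot\Delta=|\Delta|^2>0$, so $1+\tau\rho>0$. Therefore
$$1-2a=(1-2a_{22})(1+\tau\rho)>0,$$
and $|\mu|<1$. Moreover,
$$((I-A)\eta)_2=d_1(1-a)\neq0. \tag{9}$$
So $e_1$ and $(I-A)\eta$ are independent, and the implicit function theorem applies.

In case (i), the second component of the linearized equation is $0=\mu d_1(1-a)-d_1a$. In case (ii), substituting $\delta h'=-\eta$ in the linearized equation gives
$$v\,\delta T\,e_1-d_1e_2=-\eta+2(A\eta)_1e_1,$$
which holds exactly when $v\,\delta T=\gamma d_1$. ∎

**Definition 3.** The *alignment coefficient* of a touchdown manifold is
$$N=\Gamma_{11}-\Gamma_{22}+\frac{d_2}{d_1}\,\Gamma_{12}+\rho\,\Gamma_{21}. \tag{10}$$

### D. Controllers

**Definition 4.** A family of controllers indexed by small $\epsilon>0$, invariant under yaw rotations and the reflection, is *regular* at speed $v$ if:

1. the step following each $\xi\in\mathcal M_\epsilon$ in a fixed neighborhood of $\xi_v$ ends on $\mathcal M_\epsilon$;
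2. its duration $T(\xi,\epsilon)>0$ and its motion $w(t;\xi,\epsilon)$ depend only on the indicated arguments and are smooth up to $\epsilon=0$;
3. at $\epsilon=0$, the step following $\xi_v$ ends with $h'=h^*$.

Its *offset* is the following function, evaluated at $\epsilon=0$:
$$b(\xi)=\frac1T\int_0^Tw\,dt-\frac{w(0)+w(T)}2 .$$
The controller is *yaw-blind* if $b$ does not depend on $\Omega$.

A regular controller defines the restricted Poincaré map $\hat P_\epsilon$ on $\mathcal M_\epsilon$, as in [1]. A *gait* is a fixed point of $\hat P_\epsilon$, and *stable* means exponentially stable. Heading and position are neutral by symmetry.

The step ends at time $T$ by definition. Until Section IV we impose neither friction limits nor clearance of the swing foot before that time.

**Remark 5.** A regular controller is yaw-blind whenever its torques are smooth functions of $s$, $\dot s$, $\epsilon$ and the time since touchdown. Indeed, the Coriolis terms are $O(\epsilon)$, so at $\epsilon=0$ the torques alone determine $\ddot s$. The initial value of $\dot s$ does not depend on $\Omega$, because the impact leaves a spin about the vertical through both feet unchanged.

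A *constant* offset is a stronger restriction. It means that the controller does not shift its mean posture to correct errors. This is the case that corresponds to self-stabilization.

**Proposition 6.** *For every touchdown manifold, every $v>0$ and every smooth function $b$, there is a regular controller with offset $b$.*

*Proof.* Given $T>0$ and $r\in\mathbb R^6$, let $w$ be the polynomial of degree at most four that:

- matches the post-impact values of $w$ and $\dot w$;
- satisfies $w(T)=w^d$ and $\dot w(T)=r$;
- has mean $\frac12(w(0)+w^d)+b(\xi)$.

It exists and is unique because $t^2(T-t)^2$ has nonzero mean. The equations of motion then determine $h(t)$ and $\pi(t)$, smoothly in $(\xi,T,r,\epsilon)$. We must solve
$$|h(T)|^2=|p|^2,\qquad r=K(\epsilon s(T))\,\pi(T).$$

At $\epsilon=0$ the second equation is $r=K(0)\Sigma\pi$. Also, $h(T)$ is given by the linear equation in (8) and does not depend on $r$. At $\xi_v$ we have $\partial_Th(T)=v(I-A)^{-1}e_1$, which is transverse to the circle by (9). The implicit function theorem gives smooth $T(\xi,\epsilon)$ and $r(\xi,\epsilon)$. The resulting motion satisfies (1), so the joint torques can produce it. ∎

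The same construction returns any nearby touchdown state to $\mathcal M_\epsilon$ in one step. For this controller, stability on $\mathcal M_\epsilon$ therefore implies stability under all small perturbations of the touchdown state.

## III. The Restricted Poincaré Map and Yaw Alignment

### A. Expansion of the Map

**Lemma 7.** *For a regular controller,*
$$\hat P_\epsilon(\xi)=\big(h'+O(\epsilon),\ \Sigma\pi+\epsilon F(\xi,\epsilon)\big),$$
*where $F$ is smooth and $(h',T)$ solves (8). At $\epsilon=0$,*
$$F_3=\frac m{I_z}\,(h+p)\wedge\Gamma U, \tag{11}$$
$$\begin{pmatrix}F_1\\F_2+\iota F_3\end{pmatrix}=\frac{g}{z_c}T\bar X-\frac{\zeta\cdot U}{z_c}\,S(h+p)-\Psi JS\Pi, \tag{12}$$
*where*
$$\bar X=\tfrac12\big[(I-C)(h'-Sp)-SC(h-Sp)\big]+c_p\vartheta\,e_1+Eb(\xi), \tag{13}$$
$$\Psi=-T\Omega-j\cdot(h+h'+2Sp). \tag{14}$$

*Proof.* Smoothness follows from the smooth dependence of solutions on parameters. By (2) and (6), the impact and the reflection give
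$$\Pi^+=S\Pi-\epsilon\,\frac{\zeta\cdot U}{z_c}S(h+p)+O(\epsilon^2),$$
$$\Omega^+=-\Omega+\epsilon\,\frac m{I_z}(h+p)\wedge\Gamma U+O(\epsilon^2).$$
Integrating (5) yields (11) and (12), with $\bar X$ the mean of $X$ and $\Psi=\int_0^T\omega\,dt$, both at $\epsilon=0$. Integrating the second line of (3) gives (14).

By (4), $X-Ew$ is affine in time at $\epsilon=0$. Hence $\bar X=\frac12(X(0)+X(T))+Eb$. The third line of (3) gives
$$X(0)=-(I-C)Sp-SCh+c_p\vartheta e_1,\qquad X(T)=(I-C)h'+SCSp+c_p\vartheta e_1,$$
since by symmetry a pitch does not move the center of mass sideways. This proves (13). ∎

### B. Multipliers

Let $(\bar x,\bar y)$ be the value of $\bar X$ at $\xi_v$. By (13), $\bar y=d_2/2+(Eb)_2$. Let $b_v=\partial b/\partial U_1$, and let $b_\beta$ be the derivative of $b$ along $(\eta,ve_2,0)$, both at $\xi_v$. These derivatives vanish for a constant offset. Define
$$k=\gamma\bar y-\frac{d_1}2\,(1-2c_{22}+2\rho c_{21})+(Eb_\beta)_2,\qquad n=\frac{mN}{I_z}, \tag{15}$$
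$$\kappa_1=\frac{2\zeta_1}{z_c}-\frac{g\,(Eb_v)_1}{z_cv},\qquad \kappa_2=\frac{gk}{z_cv^2}+\frac{\zeta\cdot d}{z_cd_1}+\iota n. \tag{16}$$

**Theorem 8.** *Assume A1 and A2, and let the controller be regular at speed $v$ and yaw-blind.*

*(i) If gaits $\xi_\epsilon$ converge to $\xi_v$ along a sequence $\epsilon\to0$, then*
$$g\bar x=\zeta_1v^2. \tag{17}$$
*Conversely, if (17) holds and $\kappa_1\ne0$, there is a gait $\xi_\epsilon=\xi_v+O(\epsilon)$ for all small $\epsilon$.*

*(ii) The multipliers of any such sequence of gaits are*
$$\mu+o(1),\qquad 1-\epsilon d_1\kappa_1+o(\epsilon),\qquad -1-\epsilon d_1\lambda_\pm+o(\epsilon),$$
*where $\lambda_\pm$ are the roots of $\lambda^2+\kappa_2\lambda+n=0$.*

*(iii) For small $\epsilon$, these gaits are unstable if any of $\kappa_1,\kappa_2,N$ is negative. They are stable if*
$$\kappa_1>0,\qquad\kappa_2>0,\qquad N>0,$$
*and they then attract a neighborhood of $\xi_v$ that, in the scaled variables, does not depend on $\epsilon$.*

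*Proof.* By Lemmas 2 and 7, $D\hat P_0(\xi_v)$ has eigenvalues $\mu,1,-1,-1$. The eigenvector for $1$ is $\partial/\partial U_1$. The eigenspace for $-1$ consists of the vectors
$$(\delta h,\delta U,\delta\Omega)=(\beta\eta,\ v\beta e_2,\ v\varkappa),\qquad(\beta,\varkappa)\in\mathbb R^2. \tag{18}$$

*Step 1: the speed direction.* On the curve $h=h^*$, $U_2=\Omega=0$, we have $h'=h^*$ and $T=d_1/U_1$. Equation (12) gives
$$F_1=\frac{d_1}{z_cU_1}\big(g\bar X_1-\zeta_1U_1^2\big).$$
Every gait satisfies $F_1(\xi_\epsilon,\epsilon)=0$, and (17) follows in the limit. When (17) holds, $\partial F_1/\partial U_1=-d_1\kappa_1$ at $\xi_v$.

For the converse, write the fixed-point equations in the order $(U_2,\Omega,\alpha,U_1)$ and divide the last one by $\epsilon$. At $(\xi_v,0)$ their Jacobian is triangular, with diagonal $(-2,-2,\mu-1,-d_1\kappa_1)$. The implicit function theorem proves (i).

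*Step 2: the lateral directions.* We differentiate $F(\cdot,0)$ along (18). From (11),
$$\delta F_3=\frac m{I_z}\,v\beta\,(\eta\wedge\Gamma e_1+d\wedge\Gamma e_2).$$
The bracket equals $-\rho d_1\Gamma_{21}-d_1\Gamma_{11}+d_1\Gamma_{22}-d_2\Gamma_{12}=-d_1N$. Thus $\delta F_3=-d_1v\,n\beta$.

The second component of (12) is
$$F_2+\iota F_3=\frac g{z_c}T\bar X_2+\frac{(\zeta\cdot U)(h+p)_2}{z_c}-\Psi U_1 .$$
By Lemma 2, $\delta h'=-\beta\eta$ and $\delta T=\gamma T\beta$. Since the controller is yaw-blind, $\delta b=\beta b_\beta$. Hence
$$\delta\bar X_2=\beta\big[-\tfrac12\eta_2+(C\eta)_2+(Eb_\beta)_2\big],$$
and so $\delta(T\bar X_2)=Tk\beta$. For the other two terms,
$$\delta\big[(\zeta\cdot U)(h+p)_2\big]=v\beta\,\zeta\cdot d,\qquad \delta\Psi=-Tv\varkappa=-d_1\varkappa,$$
where we used $\delta h+\delta h'=0$ in (14). Collecting terms gives $\delta F_2=d_1v(\kappa_2\beta+\varkappa)$. Therefore
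$$\begin{pmatrix}\delta F_2\\ \delta F_3\end{pmatrix}=-d_1Q\begin{pmatrix}\delta U_2\\ \delta\Omega\end{pmatrix},\qquad Q=\begin{pmatrix}-\kappa_2&-1\\ n&0\end{pmatrix}. \tag{19}$$

*Step 3: the spectrum.* In the coordinates $(\alpha,\pi)$,
$$D\hat P_\epsilon(\xi_\epsilon)=\begin{pmatrix}\mu_\epsilon&\phi_\epsilon\\ \epsilon F_\alpha&\Sigma+\epsilon F_\pi\end{pmatrix},$$
where $\mu_\epsilon,\phi_\epsilon,F_\alpha,F_\pi$ converge to their values at $(\xi_v,0)$. One eigenvalue tends to $\mu$. A number $\Lambda\ne\mu_\epsilon$ is an eigenvalue exactly when
$$\det\big(\Lambda I-\Sigma-\epsilon R_\epsilon(\Lambda)\big)=0,\qquad R_\epsilon(\Lambda)=F_\pi+\frac{F_\alpha\phi_\epsilon}{\Lambda-\mu_\epsilon}.$$
If $\Sigma\,\delta\pi=\pm\delta\pi$, then $R_0(\pm1)\delta\pi$ is the derivative of $F$ along the corresponding eigenvector of $D\hat P_0(\xi_v)$. The entries needed below were computed in Steps 1 and 2.

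Put $\Lambda=1+\epsilon\lambda$ and divide the first row by $\epsilon$. The determinant converges to $4(\lambda+d_1\kappa_1)$. Put instead $\Lambda=-1-\epsilon d_1\lambda$ and divide the last two rows by $\epsilon$. The determinant converges to $-2d_1^2\det(\lambda I-Q)$. Both limits are locally uniform in $\lambda\in\mathbb C$, so Hurwitz's theorem gives (ii).

The roots $\lambda_\pm$ have negative real parts if $\kappa_2,n>0$. One of them has positive real part if $\kappa_2<0$ or $n<0$. This proves the stability and instability claims.

*Step 4: the basin.* Suppose $\kappa_1,\kappa_2,N>0$. The two-step map has the form
$$(\alpha,\pi)\mapsto\big(\Phi(\alpha,\pi)+O(\epsilon),\ \pi+\epsilon G\big),$$
where $G=\Sigma F+F\circ\hat P_0$ at $\epsilon=0$, and $\partial_\alpha\Phi=\mu^2$ at $\xi_v$. Let $\alpha_*(\pi)$ solve $\Phi(\alpha,\pi)=\alpha$, and use $\tilde\alpha=\alpha-\alpha_*(\pi)$ as a coordinate in place of $\alpha$.

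The tangent space to $\{\tilde\alpha=0\}$ at $\xi_v$ is the sum of the eigenspaces for $\pm1$. If $R$ is the derivative of $F$ on this space, then at $(\xi_v,0)$
$$\partial_\pi G=\Sigma R+R\Sigma=2d_1\operatorname{diag}(-\kappa_1,Q).$$
This matrix is Hurwitz. Choose an inner product in which its symmetric part is negative definite.

At $\epsilon=0$ the two-step map fixes $\{\tilde\alpha=0\}$ pointwise, and the gait has $\tilde\alpha=O(\epsilon)$. Let $\Delta\tilde\alpha,\Delta\pi$ be the deviations from the gait. Varying first $\pi$ and then $\tilde\alpha$, we find that on a fixed neighborhood the deviations after two steps satisfy
$$|\Delta\tilde\alpha''|\le q|\Delta\tilde\alpha|+L\epsilon|\Delta\pi|,\qquad |\Delta\pi''|\le(1-2c\epsilon)|\Delta\pi|+L\epsilon|\Delta\tilde\alpha|.$$
The constants $q<1$ and $c,L>0$ do not depend on $\epsilon$. For small $\epsilon$, the norm $\max\{|\Delta\pi|,(L/c)|\Delta\tilde\alpha|\}$ is therefore multiplied by at most $1-c\epsilon$ every two steps. ∎

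**Remark 9.** For a constant offset, $\kappa_1>0$ says that the center of mass is descending at touchdown. This is the planar condition recalled in [11].

The condition $\kappa_2>0$ is self-synchronization. With $A=C=0$, $\Gamma=I$, $\zeta=0$ and $b=0$, one lateral multiplier is
$$-1+2\epsilon\,\frac{g\,(y_0^2-x_0^2)}{z_cv^2}+o(\epsilon),$$
which agrees with the expansion of the LIP multiplier in [1].

The condition $N>0$ says that a sideslip angle $\beta$ turns the robot toward its velocity. For diagonal $\Gamma$, the turning moment has the form of the Munk moment on an airship hull [16].

On $\mathcal M^{\rm soft}$ this condition has a simple meaning. Let the robot stand with both feet at one point and with its knees, roll and pitch held fixed. By (3), (5) and (7), its linearized toppling obeys $\ddot h_i=(g/z_c)\Gamma_{ii}h_i$ in physical time. So $N>0$ exactly when the squared toppling rate is larger forward than sideways. For the LIP the two rates are equal.

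### C. Manifolds That Support Stable Gaits

**Definition 10.** The biped is *nondegenerate* if, at the standing posture, the only velocity with both feet at rest, $\sigma=0$ and $v_c=0$ is zero.

Equivalently, the nine generalized velocities correspond bijectively to $(\sigma,v_c,v_F)$, where $v_F$ is the velocity of the swing foot. In particular, $E$ has rank two.

For fixed kinematics and standing posture, nondegeneracy is the nonvanishing of a polynomial in the inertial parameters. This polynomial is nonzero for massless legs and a torso of positive definite inertia, because the velocities with both feet at rest are parametrized by the torso velocity. So the condition holds on an open dense subset of the convex set of symmetric mass distributions balanced at that posture.

**Theorem 11.** *Assume A1 and A2, and fix a touchdown manifold and a speed $v>0$.*

*(i) If $N<0$, then for every regular yaw-blind controller, every gait close enough to $\xi_v$ has a real multiplier below $-1$ when $\epsilon$ is small enough.*

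*(ii) If $N>0$ and the biped is nondegenerate, some regular yaw-blind controller has a stable gait $\xi_v+O(\epsilon)$ for all small $\epsilon$.*

*Proof.* If (i) fails, there are gaits $\xi_\epsilon\to\xi_v$, along a sequence $\epsilon\to0$, with no such multiplier. Since $n<0$, the roots $\lambda_\pm$ are real and of opposite signs. By Theorem 8(ii), the two multipliers near $-1$ have real parts on opposite sides of $-1$. They cannot be conjugate, so they are real. This is a contradiction.

For (ii), use Proposition 6 and $\operatorname{rank}E=2$ to choose
$$Eb(\xi)=c\,e_1+\operatorname{diag}(-L,L)\,(U-ve_1),$$
with $c$ determined by (17). Then $(Eb_v)_1=-L$ and $(Eb_\beta)_2=Lv$. Both $\kappa_1$ and $\kappa_2$ are positive for large $L$, and Theorem 8 applies. ∎

## IV. Stable Walking

### A. Contact Conditions

Fix a positive friction coefficient.

**Definition 12.** A gait is *admissible* if the swing foot is strictly above the ground between touchdowns, and the ground force and any nonzero impulse lie in the interior of the friction cone.

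A landing velocity $u_0\in\mathbb R^3$ is *valid* if $u_0=0$, or if all of the following hold at the standing posture: $u_0$ has a negative vertical component, the impulse that stops the foot lies in the interior of the friction cone, and that impulse gives the other foot a positive vertical velocity.

Let $b_Z$ be the $\ell_S$-component of $b$ minus its $\ell_F$-component.

**Lemma 13.** *Suppose that $v_F=U_1u_0$ on $\mathcal M_\epsilon$, with $u_0$ valid. There is $b_0\ge0$, equal to $0$ if $u_0=0$, with the following property. Use the controller of Proposition 6 with a constant offset that lies in a fixed bounded set and has $b_Z>b_0$. If $v$ is small enough, then gaits $\xi_\epsilon\to\xi_v$ are admissible for all small $\epsilon$, whatever the lean.*

*Proof.* The scaled height $Z$ of the swing foot is smooth in $\epsilon$ and equals $\chi_3-\chi_4$ at $\epsilon=0$. With $\varphi=t/T$, the step following $\xi_v$ at $\epsilon=0$ has
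$$Z=m_0\varphi(1-\varphi)^2+m_1\varphi^2(1-\varphi)+30(b_Z-b_0)\varphi^2(1-\varphi)^2,$$
where $m_0=T\dot Z(0)$, $m_1=-T\dot Z(T)$ and $b_0=(m_0+m_1)/12$. The velocities at both ends are proportional to $v$, and $T=d_1/v$. So $m_0$ and $m_1$ do not depend on $v$ or $b$. They are positive if $u_0\ne0$, and zero if $u_0=0$.

For $\epsilon>0$, $Z$ still vanishes at both ends, and it does so to second order if $u_0=0$. Divide $Z$ by $\varphi(1-\varphi)$, or by its square if $u_0=0$. The quotient is smooth and is positive on $[0,1]$ in the limit. This proves clearance. The condition on the impulse follows by continuity, or trivially if $u_0=0$.

In the limit $\epsilon\to0$, the acceleration of the center of mass is a fixed linear function of $\ddot w=T^{-2}\partial_\varphi^2w$, which is bounded by a constant times $v^2$. For small $v$ the ground force is therefore close to $mg\,e_3$. ∎

### B. Choice of the Touchdown Velocities

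**Theorem 14.** *Assume A1 and A2. Suppose that the biped is nondegenerate and $\gamma\neq0$, and let $u_0$ be any valid landing velocity, for example $0$. Then there is a touchdown manifold with foot placement $p$ and $v_F=U_1u_0$ with the following property. For every sufficiently small $v>0$, some regular controller with constant offset has a stable, admissible gait $\xi_v+O(\epsilon)$ for all sufficiently small $\epsilon$.*

*Proof.* Fix $c>0$, take $\vartheta=0$, and require at touchdown that
$$v_F=U_1u_0,\qquad v_c=\big((1+c)U_1,\ U_2,\ -cU_1\big).$$
By nondegeneracy, these conditions determine the velocity as a linear function of $\pi$, smoothly near the standing posture. At that posture, $U=0$ gives a rigid spin, for which $\dot w=0$. So they define a touchdown manifold. It has $N=c$ and $\zeta=(c,0)$.

At the standing posture, the velocity with $\sigma=0$ and $\dot w=b$ moves the center of mass horizontally at the rate $Eb$ and lifts the swing foot at the rate $b_Z$. By nondegeneracy, the map $b\mapsto(Eb,b_Z)$ is onto $\mathbb R^3$. Since $\gamma\ne0$, we can choose a constant $b$, bounded as $v\to0$, such that
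$$\bar x=cv^2/g,\qquad k=d_1,\qquad b_Z=b_0+d_1 .$$
Then (17) holds, $\kappa_1=2c/z_c>0$, and $\kappa_2>0$ for small $v$. Proposition 6, Theorem 8 and Lemma 13 complete the proof. ∎

### C. The Original Gait

We now evaluate the criterion for the leg geometry of [1]. A hip link of length $W/2$ turns about an abduction axis through $H$. The thigh and shank move in the plane perpendicular to this link at its end.

We say that a biped satisfying A1 has *planar legs* if, at the standing posture:

- the abduction axis is parallel to $e_1$, and $\iota=0$;
- all the mass of each leg lies in its plane, within the region $x\ge0$, $0\le z\le\ell$;
- some of this mass has $x>0$, as it does when the knees bend forward;
- the center of mass of each leg is no higher than $z_c$.

The plane of the right leg is then $y=-\nu z$, where $\nu=W/\sqrt{4\ell^2-W^2}$. The angular velocities $-(0,1,\nu)/\ell$ and $e_1/\ell$ about $H$ move the foot with velocities $e_1$ and $e_2$. They move the point $(x,-\nu z,z)$ with velocities
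$$\ell^{-1}(\psi,\,-\nu x,\,x)\quad\text{and}\quad\ell^{-1}(0,\,\ell-z,\,-\nu z),\qquad\text{where } \psi=\ell-(1+\nu^2)z .$$
Since $\iota=0$, a velocity field $V$ has $mz_cU=\int\big(z(V_1,V_2)-V_3(x,y)\big)dm$. Writing $\langle\cdot\rangle=\frac1{m\ell}\int_{\rm leg}(\cdot)\,dm$, we obtain
$$A=\frac1{z_c}\begin{pmatrix}\langle z\psi-x^2\rangle&\nu\langle xz\rangle\\0&\langle z\psi\rangle\end{pmatrix},\qquad C=\begin{pmatrix}\langle\psi\rangle&0\\-\nu\langle x\rangle&\langle\ell-z\rangle\end{pmatrix}. \tag{20}$$

The Cauchy–Schwarz inequality and the last condition above give $\langle z(\ell-z)\rangle\le z_c\langle\ell-z\rangle$. A leg has less than half the total mass, so
$$a_{11}\le a_{22}\le c_{22}<\tfrac12 . \tag{21}$$
Also $\tau=0$. Thus A2 holds for every $p$, with $h^*=p$, $d=2p$ and $\rho=y_0/x_0$.

Substituting (20) in (7) and (10) gives
$$\begin{aligned}z_c(1-a_{11})(1-a_{22})\,N^{\mathcal P}={}&(1-a_{22})\,\nu z_c\langle\nu z+\rho x\rangle+(1-c_{22})\langle x(\rho\nu z-x)\rangle\\&+\nu^2\langle xz\rangle\langle\rho\nu z-x\rangle,\end{aligned}\tag{22}$$
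$$\tfrac12z_c(1-2a_{11})(1-2a_{22})\,N^{\rm soft}=(1-2a_{22})\,\nu^2z_c\langle z\rangle-(1-2c_{22})\langle x^2\rangle. \tag{23}$$

**Corollary 15.** *Let the biped have planar legs, let $y_0>x_0$, and let the touchdown manifold be $\mathcal M^{\mathcal P}$ or $\mathcal M^{\rm soft}$. Use the controller of Proposition 6 with a sufficiently small constant offset that has $b_Z>0$. For every sufficiently small $v>0$, there is a lean for which gaits $\xi_v+O(\epsilon)$ exist and $\kappa_1,\kappa_2>0$. For small $\epsilon$ the following hold.*

*(i) If $x\le\nu\min(z,z_c)$ at every mass point of the leg, then $N>0$ and the gait is stable.*

*(ii) If $W=0$, then $N<0$. The gait is unstable, and so is every gait near $\xi_v$ under any regular yaw-blind controller.*

*(iii) On $\mathcal M^{\rm soft}$ the gait is admissible.*

*Proof.* The vertical components of the velocity fields above give
$$\zeta_1^{\mathcal P}=\frac{\langle x\rangle}{1-a_{11}},\qquad\zeta_1^{\rm soft}=\frac{2\langle x\rangle}{1-2a_{11}},$$
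so $\kappa_1>0$.

For $b=0$ we have $\bar y=y_0$. Since $a_{12}\ge0\ge c_{21}$, relations (15) and (21) give
$$k\ge(1-2c_{22})\,\frac{y_0^2-x_0^2}{x_0}>0 .$$
Positivity persists for small constant $b$, so $\kappa_2>0$ for small $v$. By (13) and $c_p\ne0$, the lean can be chosen to satisfy (17) without changing $k$, $\zeta$ or $N$. Theorem 8 gives the gaits, and Lemma 13 gives (iii).

Under the hypothesis of (i), $\nu>0$ and $\langle z\rangle>0$. Since $\rho>1$, the first term on the right of (22) is positive and the other two are nonnegative. In (23) we have $x^2\le\nu^2z_cz$, and $a_{22}<c_{22}$ because $\nu^2\langle z^2\rangle>0$. So $N>0$ on both manifolds, and Theorem 8 applies.

If $W=0$, then $\nu=0$ and the right sides of (22) and (23) are negative multiples of $\langle x^2\rangle>0$. Theorem 11(i) gives (ii). ∎

For straight thin links, the hypothesis of (i) holds if the knee is below both the top of the thigh and the robot's center of mass, and lies at least as far to the side of the hip–foot line as in front of it.

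On $\mathcal M^{\mathcal P}$ the impact becomes grazing as $\epsilon\to0$. There the corollary concerns the rigid impact model without contact conditions, and we do not claim admissibility.

## V. Conclusion

For short steps and regular yaw-blind controllers, the stability of a discrete invariant gait of the 9-DOF biped is governed by three explicit numbers. Two of them measure speed damping and self-synchronization, and can be changed by the motion within the step. The third is fixed by the robot and the touchdown manifold, because the vertical angular momentum about the stance foot changes only when the support changes. This supports the proposal of [1] to look for stability in the switching surface. It also shows that invariance together with $y_0>x_0$ is not sufficient, for a reason that the LIP cannot reveal.

The results are asymptotic. We give no numerical bound on $\epsilon$, so they do not certify the particular simulation in [1]. Steps of finite size and the borderline case $N=0$ remain open.

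## References

[1] H. Razavi, A. M. Bloch, C. Chevallereau and J. W. Grizzle, "Restricted discrete invariance and self-synchronization for stable walking of bipedal robots," arXiv:1411.0181, 2014.

[2] E. R. Westervelt, J. W. Grizzle and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[3] C. Chevallereau, J. W. Grizzle and C.-L. Shih, "Asymptotically stable walking of a five-link underactuated 3D bipedal robot," *IEEE Trans. Robotics*, vol. 25, 2009.

[4] C.-L. Shih, J. W. Grizzle and C. Chevallereau, "From stable walking to steering of a 3D bipedal robot with passive point feet," *Robotica*, vol. 30, 2012.

[5] K. Akbari Hamed, B. G. Buss and J. W. Grizzle, "Exponentially stabilizing continuous-time controllers for periodic orbits of hybrid systems: Application to bipedal locomotion with ground height variations," *Int. J. Robotics Research*, vol. 35, 2016.

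[6] J. W. Grizzle and C. Chevallereau, "Virtual constraints and hybrid zero dynamics for realizing underactuated bipedal locomotion," arXiv:1706.01127, 2017.

[7] X. Xiong and A. D. Ames, "3D underactuated bipedal walking via H-LIP based gait synthesis and stepping stabilization," arXiv:2101.09588, 2021.

[8] Y. Gong and J. W. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170, 2021.

[9] H. Razavi, A. M. Bloch, C. Chevallereau and J. W. Grizzle, "Symmetry in legged locomotion: A new method for designing stable periodic gaits," *Autonomous Robots*, vol. 41, 2017.

[10] Q. Luo et al., "Self-synchronization and self-stabilization of walking gaits modeled by the three-dimensional LIP model," *IEEE Robotics and Automation Letters*, vol. 3, 2018.

[11] C. Chevallereau, H. Razavi, D. Six, Y. Aoustin and J. W. Grizzle, "Self-synchronization and self-stabilization of 3D bipedal walking gaits," *Robotics and Autonomous Systems*, vol. 100, pp. 43–60, 2018.

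[12] M. J. Coleman, A. Chatterjee and A. Ruina, "Motions of a rimless spoked wheel: A simple three-dimensional system with impacts," *Dynamics and Stability of Systems*, vol. 12, 1997.

[13] A. Ruina, "Nonholonomic stability aspects of piecewise holonomic systems," *Reports on Mathematical Physics*, vol. 42, 1998.

[14] J. Schmitt and P. Holmes, "Mechanical models for insect locomotion: Dynamics and stability in the horizontal plane I. Theory," *Biological Cybernetics*, vol. 83, 2000.

[15] B. Morris and J. W. Grizzle, "Hybrid invariant manifolds in systems with impulse effects with application to periodic locomotion in bipedal robots," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[16] M. M. Munk, "The aerodynamic forces on airship hulls," NACA Report 184, 1924.
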